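# Closing the Modality Gap Post Hoc: From Affine Rigidity to the Exact Price of a Harmless Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning places images and texts on one sphere, but leaves a gap between their centers. Yi, Douady and Chen (2025) proved that a rotation or a projection repairs an idealized configuration. In their experiments, however, much of the gap remains and accuracy usually falls. We ask two questions: (1) Can a better method of this kind be guaranteed to do no harm? (2) What does a harmless repair cost?

The answer to the first is no. Arbitrarily close to the idealized configuration, we construct perfectly aligned data that defeat all affine maps followed by normalization, in every output dimension. If such maps lower the gap, relative to the spread of the data, by $\varepsilon$, then at most an $\varepsilon$ fraction of the pairs stay aligned.

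For the second, we give a nonlinear repair that closes the gap of any configuration exactly and changes no cross-modal ranking. It divides score differences by an explicit function of the two means, which is at most $8+4\sqrt2$ in the large-sample limit. For means of equal length at an angle of at least $60^\circ$, no repair has a better worst-case factor.

## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) classify and retrieve by ranking inner products between image and text representations. The two sets of representations occupy different parts of the sphere, which is known as the *modality gap* (Liang et al., 2022). Because retraining is expensive, many methods try to remove the gap after training.

These methods include translation (Liang et al., 2022), removal of coordinates (Schrodi et al., 2025) and Procrustes alignment (Maystre et al., 2025). Yi et al. (2025) add hyperplane rotation and shared space projection (SSP). They prove that both give perfect alignment when the modalities have the same internal geometry and paired samples agree on a shared subspace. Their experimental goal is the smallest gap that does not hurt performance. On ImageNet with ViT-B/32, SSP lowers the gap from $71^\circ$ to $50^\circ$ and loses $0.9$ points of accuracy. Chowers et al. (2026) prove that a translation is harmless when it is orthogonal to the data. Both guarantees need special geometry. (See Sec. A.1 for further related work.)

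We determine what remains possible without that geometry. Each method above applies an affine map to each modality, after which the representations are compared by cosine similarity. We prove (Theorem 1) that **no method of this form can be guaranteed to reduce the relative gap without destroying retrieval**. This holds even if it knows the pairing, may add dimensions, and receives data that almost satisfy the assumptions of Yi et al. In their von Mises–Fisher model, every such reduction changes a positive fraction of the rankings (Theorem 2).

The obstruction disappears outside this class. We prove (Theorem 3) that **every gap can be closed exactly with all cross-modal rankings unchanged**. The price is a rescaling of the scores, which amounts to a change of temperature. Under the dimension collapse studied by Yi et al., the price vanishes (Proposition 1). In general it does not, and **our repair pays the optimal worst-case price** in a range that contains every original CLIP gap they report (Theorem 4). Our contributions are:

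- We prove an impossibility theorem for all normalized affine repairs, including hyperplane rotation and SSP.
- We construct a harmless repair that needs no assumption on the data.
- We prove a matching lower bound on its price, valid for arbitrary repairs in arbitrary dimension.

## 2 Preliminary

An $N$-pair configuration $(X,Y)$ consists of unit vectors $x_1,\dots,x_N$ and $y_1,\dots,y_N$. Its means are $\mu_x,\mu_y$, and its centers are $c_x=\mu_x/\|\mu_x\|$ and $c_y=\mu_y/\|\mu_y\|$. We call $x_i\cdot y_j$ a *score*.

**Constraints.** Let $h\ge5$. Images lie on the unit sphere $\mathbb S_X$ of a subspace $\mathbb A\subseteq\mathbb R^h$, and texts on the unit sphere $\mathbb S_Y$ of a subspace $\mathbb B$. We allow two cases. Either $\mathbb A=\mathbb B=\mathbb R^h$, or they are hyperplanes at an angle $\phi\in(0,\pi/2)$. The second case is the *subspace constraint*. Put $\mathbb C=\mathbb A\cap\mathbb B$, and let $P_A,P_B,P_C$ be the orthogonal projections. In both cases $P_A$ is injective on $\mathbb B$, and $P_B$ is injective on $\mathbb A$.

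Yi et al. analyze their repairs under the subspace constraint and the following conditions. We keep their labels.

- **(IMS)** $x_i\cdot x_j=y_i\cdot y_j$ for all $i,j$ (intra-modal isometry).
- **(A6)** $c_x,c_y\perp\mathbb C$, with $c_x\cdot c_y=\cos\phi$.
- **(A8)** $P_Cx_i=P_Cy_i$ for all $i$.

**Definition 1 (Perfect Alignment; Yi et al., 2025).** Pair $i$ is *perfectly aligned* if $x_i\cdot y_i>\max\{x_i\cdot y_j,\ x_j\cdot y_i\}$ for all $j\ne i$. A configuration is perfectly aligned if all its pairs are.

**Modality Gap.** The usual measures are $\Delta_\mu=\|\mu_x-\mu_y\|$ and $\Delta_\theta=\cos^{-1}(c_x\cdot c_y)$. Both can be made small by applying $z\mapsto(\lambda z,\sqrt{1-\lambda^2})$ to all points and letting $\lambda\to0$. This merely shrinks the whole picture, so for affine repairs we use a measure that it leaves unchanged.

**Definition 2 (Relative Gap).** With $\operatorname{Var}X=\frac1N\sum_i\|x_i-\mu_x\|^2=1-\|\mu_x\|^2$, put

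$$\Gamma(X,Y)=\frac{\|\mu_x-\mu_y\|^2}{\operatorname{Var}X+\operatorname{Var}Y}.$$

We set $\Gamma=\infty$ if the denominator is zero. The same definition applies to two probability laws.

**Definition 3 (Repair).** A *repair* replaces $(X,Y)$ by an $N$-pair configuration $(X',Y')$ in any dimension. It is *affine* if

$$x_i'=\frac{F(x_i)}{\|F(x_i)\|},\qquad y_i'=\frac{G(y_i)}{\|G(y_i)\|}$$

for affine maps $F,G$ that do not vanish on the data. These maps may depend on the entire paired configuration.

**Definition 4 (Margin Factor).** A repair has *margin factor* $s>0$ if

$$x_i'\cdot(y_j'-y_k')\ \ge\ s\,x_i\cdot(y_j-y_k)\qquad\text{whenever }x_i\cdot y_j>x_i\cdot y_k,$$

and the same holds with the modalities exchanged. Such a repair keeps every strict cross-modal ranking, and we call it *harmless*.

## 3 Affine Repairs and the Modality Gap

In this section, we show that affine repairs must trade the relative gap against retrieval. We treat finite configurations first and then distributions.

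### 3.1 Affine Repairs Do Not Preserve Perfect Alignment

Theorem 1 finds hard instances near every perfectly aligned configuration whose means have equal length and a nonnegative inner product.

**Theorem 1.** *Consider a perfectly aligned configuration in $\mathbb S_X\times\mathbb S_Y$ with at least two pairs, $\|\mu_x\|=\|\mu_y\|$ and $\mu_x\cdot\mu_y\ge0$. Let $\varepsilon>0$. One can replace each pair by the same number of pairs, each within distance $\varepsilon$ of it, so that the resulting $N$-pair configuration $(X,Y)$ in $\mathbb S_X\times\mathbb S_Y$ satisfies:*

- **(R1)** *$(X,Y)$ is perfectly aligned.*
- **(R2)** *Every affine repair with $\Gamma(X',Y')\le\Gamma(X,Y)-\varepsilon$ has at most $\varepsilon N$ perfectly aligned pairs.*

See Sec. C.1 for the proof. The number of replacements per pair is polynomial in $h$ and $1/\varepsilon$. The proof shows that an accurate affine repair must have almost constant normalizers $\|F(x)\|$ and $\|G(y)\|$. It then acts on each modality almost as a similarity, and similarities that respect the rankings cannot lower $\Gamma$.

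### 3.2 Affine Repairs Under the Subspace Constraint

Take $r\in(0,1)$, centers as in (A6), and distinct unit vectors $p_i\in\mathbb C$ with sum zero. The pairs

$$x_i=rc_x+\sqrt{1-r^2}\,p_i,\qquad y_i=rc_y+\sqrt{1-r^2}\,p_i$$

satisfy (IMS), (A6) and (A8). They are perfectly aligned, because $x_i\cdot y_j=r^2\cos\phi+(1-r^2)\,p_i\cdot p_j$. (The argument for Corollary 2 of Yi et al. compares a pair with the whole opposite sphere. Definition 1 compares it only with the other samples.) Rotation and SSP both close this gap without harm. Applying Theorem 1 gives the following.

**Corollary 1.** *For every $\phi\in(0,\pi/2)$, $r\in(0,1)$ and $\varepsilon>0$, some configuration under the subspace constraint satisfies (R1), (R2) and*

$$\|\mu_x-rc_x\|,\ \|\mu_y-rc_y\|\le\varepsilon,\qquad \|P_Cx_i-P_Cy_i\|\le2\varepsilon,\qquad |x_i\cdot x_j-y_i\cdot y_j|\le4\varepsilon,$$

*where $c_x,c_y$ are the centers chosen above.*

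Thus Corollaries 3 and 4 of Yi et al. do not extend to data that satisfy their assumptions only approximately, whichever affine repair is used. Sec. B.1 gives a small example with a visible margin on which their two methods fail.

### 3.3 Affine Repairs in the von Mises–Fisher Model

The law $\mathrm{vMF}(c,\kappa)$ has density proportional to $e^{\kappa c\cdot z}$ on a sphere. The same rigidity applies to it.

**Theorem 2.** *Let $x,\bar x\sim\mathrm{vMF}(c_x,\kappa)$ on $\mathbb S_X$ and $y,\bar y\sim\mathrm{vMF}(c_y,\kappa)$ on $\mathbb S_Y$ be independent, with $c_x\cdot c_y\ge0$. For every $\varepsilon>0$ there is $p>0$ with the following property. If an affine repair lowers the relative gap of the two laws by at least $\varepsilon$, then with probability at least $p$ it fails to keep the strict order of $(x\cdot y,\ x\cdot\bar y)$ or of $(x\cdot y,\ \bar x\cdot y)$.*

See Sec. C.2 for the proof.

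> **Takeaway 1:** No affine method can promise a smaller relative gap with retrieval intact.

## 4 Harmless Repairs and Their Price

Normalization multiplies each item's scores by its own factor. In this section, we restore unit length by adding coordinates that the other modality does not use.

### 4.1 Harmless Repair Without Constraints

Put $m=\frac12\|\mu_x+\mu_y\|$, $d=\frac12\|\mu_x-\mu_y\|$ and $K=3+2\sqrt2$.

**Definition 5 (Price).** For $d>0$, let

$$\Pi(m,d)=\min_{t>1}\big\{t+K\max(\Phi(t),0)\big\},\qquad \Phi(t)=d^2\,\frac{t+1}{t-1}-m^2\,\frac{t-1}{t+1}.$$

**Theorem 3.** *Every configuration in $\mathbb R^h$ with $N\ge3$ and $d>0$ has a repair in $\mathbb R^{h+5}$ such that:*

- **(R3)** *$\mu_x'=\mu_y'\ne0$, so $\Delta_\mu$, $\Delta_\theta$ and $\Gamma$ all vanish.*
- **(R4)** *$x_i'\cdot y_j'=s\,(x_i\cdot y_j+b)$ for all $i,j$, where $b\ge0$ is a constant and $s=\big(1-(N-1)^{-2}\big)/\Pi(m,d)$.*

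*Moreover, $\Pi(m,d)\le(1+d)(1+Kd)\le8+4\sqrt2$.*

See Sec. C.3 for the proof. The construction does not use the pairing. By (R4), every retrieval accuracy is unchanged, and the contrastive loss at temperature $s\tau$ equals the original loss at $\tau$. The same formula preserves the scores of unseen points. As an illustration, $\|\mu_x\|^2=\|\mu_y\|^2=1/2$ and $\Delta_\theta=75^\circ$ give $\Pi\approx4.2$.

### 4.2 Harmless Repair Under the Subspace Constraint

If the gap comes from dimension collapse as in (A6), it can be closed almost for free. Neither (IMS) nor (A8) is needed.

**Proposition 1.** *Assume the subspace constraint, (A6) and $N\ge3$.*

1. *If $\cos\phi\le\|\mu_y\|/\|\mu_x\|\le1/\cos\phi$, some repair satisfies (R3) and multiplies all scores by $1-(N-1)^{-2}$.*
2. *Reflecting a suitable subset of the texts across $\mathbb A$ changes no score, adds no dimension, and gives $\tan\Delta_\theta\le1/(N\|\mu_y\|\cos\phi)$.*

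See Sec. C.3 for the proof.

### 4.3 The Price Cannot Be Lowered

The next bound allows the repair to move each point separately and to distort the scores nonlinearly.

**Theorem 4.** *Fix $r\in(0,1)$ and $\theta\in[\pi/3,\pi]$, and put $m=r\cos(\theta/2)$ and $d=r\sin(\theta/2)$. There are $N$-pair configurations, $N\ge3$, that satisfy (IMS) and have $\|\mu_x\|=\|\mu_y\|\to r$ and $\Delta_\theta\to\theta$, such that every repair with margin factor $s$ obeys*

$$s\,\Pi(m,d)\ \le\ (1+d')(1+Kd')+\frac{82}{N},\qquad d'=\tfrac12\|\mu_x'-\mu_y'\|.$$

See Sec. C.4 for the proof. Setting $d'=0$ matches Theorem 3 as $N\to\infty$. The case $\theta=\pi$ has $m=0$ and $\Pi=(1+d)(1+Kd)$. So if only $\Delta_\mu\in(0,2)$ is known, the worst-case price of closing the gap is exactly

$$\Big(1+\frac{\Delta_\mu}{2}\Big)\Big(1+(3+2\sqrt2)\,\frac{\Delta_\mu}{2}\Big).$$

> **Takeaway 2:** Closing the gap never has to cost accuracy. In the worst case it costs a bounded, explicit factor in the margins.

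## 5 Conclusion

We studied how far post-hoc gap reduction can be pushed without harming retrieval. Normalized affine maps admit no guarantee, even next to the ideal configuration of Yi et al. Once padding replaces normalization, the gap between the means can always be removed, and we identified the price. It remains open how large a margin the hard instances of Theorem 1 can have.

## Appendix A: More Discussions

### A.1 Related Work

**Post-Hoc Gap Reduction.** The closest positive results are Corollaries 3 and 4 of Yi et al. (2025) and Theorem 3.5 of Chowers et al. (2026). The latter shows that translating a modality orthogonally to its affine hull keeps Euclidean nearest neighbors in that modality. It closes the whole gap when the gap vector has this orthogonality. Theorem 3 needs no such assumption, keeps unit norms, and preserves both retrieval directions. Maystre et al. (2025) bound the average error of Procrustes alignment under approximate isometry. Corollary 1 shows that a small error of this kind does not by itself protect rankings.

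Sato et al. (2026) and the preprint arXiv:2612.33336 trace the harm of gap reduction to hubs, which are items retrieved by many queries. Sharma and Saxena (2026) relate the outcome to the intervention and the readout. The example in Sec. B.1 uses the hub mechanism. We know of no earlier lower bound that covers all normalized affine maps.

**Techniques.** The invariance of scores under $(x,y)\mapsto(Mx,M^{-\top}y)$ is standard in identifiability theory (Roeder et al., 2021). Padding to unit length comes from inner product search (Bachrach et al., 2014), and Neyshabur and Srebro (2015) use separate padding coordinates for the two sides. Our additions are the choice that equalizes the means and the proof that its price is optimal. Theorem 2 is in the spirit of uniqueness results for ordinal embedding (Kleindessner and von Luxburg, 2014). Here only cross-modal comparisons are available and the output dimension is free.

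### A.2 Limitations

We report no experiments. Theorem 1 is a worst-case statement about both retrieval directions together. Its margins are small, and neither they nor the constant $p$ in Theorem 2 are quantified. Theorem 4 does not prove that $\Pi(m,d)$ is optimal for unequal mean lengths or for angles below $60^\circ$.

Theorem 3 closes the gap as Yi et al. define it. Equal means rule out a separating hyperplane, but they do not make the distributions equal, a distinction stressed by Liu et al. (2026). The padding coordinates still reveal the modality, and intra-modal similarities may change.

## Appendix B: Supporting Examples

### B.1 Rotation and SSP Can Fail at a Visible Margin

Let $\cos\phi=1/4$, so $\phi\approx75.5^\circ$. Take orthonormal $e_0,\dots,e_n\in\mathbb C$ and set, for $1\le i\le n$,

$$x_0=\tfrac35c_x+\tfrac45e_0,\qquad y_0=\tfrac{12}{13}c_y+\tfrac5{13}e_0,$$

$$x_i=\tfrac35c_x+\tfrac45\big(\tfrac45e_0+\tfrac35e_i\big),\qquad y_i=\tfrac35c_y+\tfrac45e_i.$$

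Add a copy of each pair with its $\mathbb C$-components negated, so that (A6) holds.

The matched scores are $x_0\cdot y_0=29/65$ and $x_i\cdot y_i=0.474$. The largest unmatched score is $x_i\cdot y_0=25/65$. So all pairs are perfectly aligned, with margin above $0.06$.

After rotating $c_x$ onto $c_y$, the query $x_i$ gives $y_0$ the score $0.8$ and $y_i$ the score $0.744$. After projecting onto $\mathbb C$ and normalizing, these scores are $0.8$ and $0.6$. In both cases at most two of the $2n+2$ pairs stay aligned.

### B.2 Small Margins Alone Do Not Defeat Affine Repairs

Bangachev et al. (2025) show that zero sigmoid loss corresponds to a single threshold separating matched from unmatched scores. Such configurations are never hard in the sense of Theorem 1.

**Proposition 2.** *Let $N\ge3$ and suppose $x_i\cdot y_i>c>x_i\cdot y_j$ for all $i\ne j$. Then affine repairs can make $\Gamma$ arbitrarily small while keeping perfect alignment.*

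*Proof.* Any three or more distinct points on a sphere can be moved by a Möbius transformation so that their mean is zero (Springborn, 2005). A Möbius transformation of the sphere is projective, so it has the form $F_0/\|F_0\|$ with $F_0$ affine and nonzero on the sphere. Choose such maps $F_0$ for $X$ and $G_0$ for $Y$, and put

$$F(x)=(\delta x,\ \delta c,\ F_0(x),\ 0),\qquad G(y)=(\delta y,\ -\delta,\ 0,\ G_0(y)).$$

Then $F(x)\cdot G(y)=\delta^2(x\cdot y-c)$. Matched scores are therefore positive and unmatched scores are negative. As $\delta\to0$, both repaired means tend to zero and both variances tend to one. ∎

## Appendix C: Proofs

### C.1 Details of Theorem 1

For affine $F,G$, write $f=F/\|F\|$, $g=G/\|G\|$, $Q(y)=\|G(y)\|^2$ and $L(x,y)=F(x)\cdot G(y)$. Define

$$\mathcal T=\{(x,y,\xi)\in\mathbb S_X\times\mathbb S_Y\times\mathbb S_Y:\ \xi\perp y\},\qquad \mathcal V=\{(x,y,\xi)\in\mathcal T:\ \xi\perp x\}.$$

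On $\mathcal V$, moving $y$ in direction $\xi$ leaves the original score unchanged to first order. With $\partial_\xi$ the derivative in $y$ along $\xi$, put

$$W(x,y,\xi)=Q\,\partial_\xi L-\tfrac12L\,\partial_\xi Q.$$

Then $W=0$ wherever $F(x)=0$ or $G(y)=0$. Elsewhere,

$$\partial_\xi\big(f(x)\cdot g(y)\big)=\frac{W(x,y,\xi)}{\|F(x)\|\,Q(y)^{3/2}}.\tag{1}$$

Let $\mathcal P$ be the space of functions on $\mathcal T$ given by polynomials that are affine in $x$, of degree at most two in $y$, and linear in $\xi$. It contains $W$ and has dimension at most $(h+1)^4$, whatever the output dimension. In a finite-dimensional space of smooth functions, uniform convergence implies convergence of all derivatives.

The *defect* of $(F,G)$ is $\max_{\mathcal V}|W|/\max_{\mathcal T}|W|$. We set it to $1$ if $W\equiv0$ on $\mathcal T$. Exchanging the modalities gives a second defect. Both are unchanged when $F$ or $G$ is multiplied by a positive constant.

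For means of length less than one, let $r=\min(\|\mu_x\|,\|\mu_y\|)$ and

$$\Gamma_*(\mu_x,\mu_y)=\frac{r^2-|\mu_x\cdot\mu_y|}{1-r^2}.$$

This function is continuous. It equals $\Gamma$ when $\|\mu_x\|=\|\mu_y\|$ and $\mu_x\cdot\mu_y\ge0$.

Call $(x,y)$ *regular* if $x,P_Ay$ are linearly independent and $y,P_Bx$ are linearly independent. Regularity is an open condition, and for each $x$ it fails for at most four $y\in\mathbb S_Y$. Let $\Omega$ consist of all $(x,y,\zeta,\xi)$ such that $(x,y)$ is regular, $\zeta\in\mathbb S_X$ and $\xi\in\mathbb S_Y$ are orthogonal to both $x$ and $y$, and $\zeta\cdot\xi>0$. Since $\dim\mathbb C\ge3$, every regular pair extends to a point of $\Omega$ with $\zeta=\xi\in\mathbb C$.

#### C.1.1 Proof of Theorem 1

Let $q$ be the dimension of $\mathcal P$ restricted to $\mathcal V$. Fix an integer $\ell\ge3$ with $\varepsilon\ell\ge q+2$.

**Step 1: The configuration.** Perfect alignment is an open condition, so we may perturb the given pairs to be regular. Replace each by $\ell$ pairs on a curve from Lemma 1. If the curves are short enough, the resulting $M\ge\ell$ pairs are perfectly aligned.

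By Lemma 2, we may perturb these pairs again and extend them to points $\omega_j=(x_j,y_j,\zeta_j,\xi_j)\in\Omega$ that satisfy (3) below. Make all these changes smaller than $\varepsilon/2$ in total. Also make them so small that the $M$ pairs remain perfectly aligned, have means of length less than one, and satisfy

$$\Gamma-\Gamma_*<\varepsilon/2.\tag{2}$$

Now fix the $\omega_j$. For large $k$, replace pair $j$ by the *chain* of $\ell$ pairs at times $1/k,\dots,\ell/k$ on the curve of Lemma 1 starting at $\omega_j$. This gives a perfectly aligned configuration $(X_k,Y_k)$ with $N=M\ell$ pairs, each within $\varepsilon$ of its original pair.

We claim that (R2) holds for all large $k$. Suppose instead that, for infinitely many $k$, a repair $(F_k,G_k)$ violates it.

**Step 2: Many chains contain an aligned interior pair.** More than $\varepsilon N\ge(q+2)M\ge2M+q\ell$ repaired pairs are perfectly aligned. The chains have $2M$ endpoints. So at least $q$ chains contain an interior pair that is perfectly aligned after the repair. By Lemma 3, $W_k\not\equiv0$.

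**Step 3: Both defects tend to zero.** Take such a chain $j$, with its aligned interior pair at time $u$. If $G_k(y(t))\neq0$ throughout $[1/k,\ell/k]$, then $t\mapsto f_k(x(u))\cdot g_k(y(t))$ is smooth and is larger at $u$ than at both ends. It therefore has a critical point $t$, and (1) gives

$$W_k\big(x(u),\ y(t),\ \dot y(t)/\|\dot y(t)\|\big)=0.$$

If $G_k(y(t))=0$ for some $t$ in the interval, the same equation holds there.

As $k\to\infty$, this point of $\mathcal T$ tends to $(x_j,y_j,\xi_j)$. The unit ball of $\mathcal P$ is equicontinuous, so

$$|W_k(x_j,y_j,\xi_j)|\le o(1)\max_{\mathcal T}|W_k|.$$

This holds for at least $q$ indices $j$, so (3) shows that the defect tends to zero. An aligned pair wins in both directions, so the same argument applies to the second defect.

**Step 4: Contradiction.** The means of $(X_k,Y_k)$ converge to those of the $M$ fixed pairs. By Theorem S1 and (2), the repaired relative gap exceeds $\Gamma(X_k,Y_k)-\varepsilon$ for large $k$. This contradicts the choice of $(F_k,G_k)$. ∎

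#### C.1.2 Auxiliary Theorem

**Theorem S1.** *Suppose both defects of $(F_k,G_k)$ tend to zero. Apply these repairs to laws on $\mathbb S_X$ and $\mathbb S_Y$ whose means converge to vectors $\mu_x,\mu_y$ of length less than one. Then the repaired relative gaps have lower limit at least $\Gamma_*(\mu_x,\mu_y)$.*

*Proof.* It suffices to prove the bound along a subsequence of any given subsequence. The images of $F_k$ and $G_k$ span at most $2h+2$ dimensions, so we may fix the output space. By Lemma 5, after scaling, $\|F_k\|\to1$ and $\|G_k\|\to1$ in $C^1$ on the spheres.

**Step 1: A rescaled limit.** Let $\delta_k$ be the diameter of $f_k(\mathbb S_X)\cup g_k(\mathbb S_Y)$, and let $e_k$ be a point of this set. We have $\delta_k>0$ because $W_k\not\equiv0$. We claim that, along a subsequence, $(f_k-e_k)/\delta_k$ and $(g_k-e_k)/\delta_k$ converge in $C^1$ to affine maps.

If $\delta_k\not\to0$, this follows from the boundedness of $F_k$ and $G_k$. If $\delta_k\to0$, let $R_k$ be the projection onto $e_k^\perp$. Since $\|R_kf_k\|\le\delta_k$, the affine maps $R_kF_k/\delta_k$ are bounded and have a convergent subsequence. The maps $R_kf_k/\delta_k$ have the same $C^1$ limit. The remaining component, along $e_k$, is

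$$\big(\sqrt{1-\|R_kf_k\|^2}-1\big)/\delta_k,$$

which tends to zero in $C^1$. The same reasoning applies to $g_k$.

After a common translation, write the limits as $Ux+v_0$ and $Vy$, with $U,V$ linear. The union of their images has diameter one, so $U,V,v_0$ are not all zero.

**Step 2: The limits are similarities.** Since $f_k\cdot g_k=1-\frac12\|f_k-g_k\|^2$, Eq. (1) gives

$$W_k/\delta_k^2\ \longrightarrow\ (Ux+v_0-Vy)\cdot V\xi$$

uniformly on $\mathcal T$. The defect tends to zero, so this limit vanishes on $\mathcal V$. The set $\mathcal V$ is invariant under $x\mapsto-x$ and under $y\mapsto-y$. Hence the three terms $Ux\cdot V\xi$, $v_0\cdot V\xi$ and $Vy\cdot V\xi$ vanish separately on $\mathcal V$.

It follows that $V^\top v_0=0$ and $V^\top V=\beta I$. By Lemma 4, also $Ux\cdot Vy=\sigma\,x\cdot y$ for a constant $\sigma$. The second defect gives $U^\top v_0=0$ and $U^\top U=\alpha I$. Taking a unit vector $x=y\in\mathbb C$ shows that $2|\sigma|\le2\sqrt{\alpha\beta}\le\alpha+\beta$.

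**Step 3: The relative gap.** After division by $\delta_k^2$, the squared distance between the repaired means tends to

$$\|v_0\|^2+\alpha\|\mu_x\|^2+\beta\|\mu_y\|^2-2\sigma\,\mu_x\cdot\mu_y\ \ge\ \|v_0\|^2+(\alpha+\beta)\big(r^2-|\mu_x\cdot\mu_y|\big).$$

The sum of the variances, divided by $\delta_k^2$, tends to

$$\alpha(1-\|\mu_x\|^2)+\beta(1-\|\mu_y\|^2)\ \le\ (\alpha+\beta)(1-r^2).$$

If $\alpha+\beta>0$, the bound follows. Otherwise $v_0\ne0$, and the relative gap tends to infinity. ∎

#### C.1.3 Technical Lemmas

On regular pairs, the orthogonal projections $R_X(x,y)$ onto $\mathbb A\cap\{x,y\}^\perp$ and $R_Y(x,y)$ onto $\mathbb B\cap\{x,y\}^\perp$ depend smoothly on $(x,y)$.

**Lemma 1.** *For each $(x,y,\zeta,\xi)\in\Omega$ there is a smooth curve $(x(t),y(t))$ in $\mathbb S_X\times\mathbb S_Y$, $0\le t\le T$, that starts at $(x,y)$ with velocity $(\zeta,\xi)$, such that any finite set of its points is perfectly aligned.*

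*Proof.* Solve $\dot x=R_X(x,y)\zeta$ and $\dot y=R_Y(x,y)\xi$. Both velocities are orthogonal to $x(t)$ and $y(t)$, so the curve stays on the spheres. For small $T$ we have $\dot x(v)\cdot\dot y(t)>0$ for all $v,t\in[0,T]$. Then

$$\frac{d}{dt}\,x(u)\cdot y(t)=\big(x(u)-x(t)\big)\cdot\dot y(t)=\int_t^u\dot x(v)\cdot\dot y(t)\,dv$$

has the sign of $u-t$. So $x(u)\cdot y(t)$ has its unique maximum at $t=u$. The other direction is symmetric. ∎

**Lemma 2.** *Given nonempty open sets $O_1,\dots,O_M\subseteq\Omega$, there are points $(x_j,y_j,\zeta_j,\xi_j)\in O_j$ and a constant $C$ such that*

$$\max_{\mathcal V}|W|\le C\max_{j\in J}|W(x_j,y_j,\xi_j)|\qquad\text{for all }W\in\mathcal P\text{ and all }J\subseteq[M]\text{ with }|J|\ge q.\tag{3}$$

*The same points satisfy the analogous inequality with the modalities exchanged.*

*Proof.* The set $\mathcal V$ is a bundle over $\xi\in\mathbb S_Y$ whose fiber is a product of two spheres of positive dimension. It is therefore a connected real-analytic manifold. So a nonzero element of $\mathcal P|_{\mathcal V}$ has a nowhere dense zero set.

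The map $\Omega\to\mathcal V$ that forgets $\zeta$ is open, because a nearby triple $(x',y',\xi')$ lifts by normalizing $R_X(x',y')\zeta$. These zero sets thus pull back to closed nowhere dense subsets of $\Omega$.

Choose the points in order. For each set of at most $q-1$ earlier points, pick a nonzero element of $\mathcal P|_{\mathcal V}$ that vanishes on it. Do the same with the modalities exchanged, where the dimension is also $q$ by symmetry. Choose the next point outside these finitely many zero sets.

Any $q$ of the resulting evaluation functionals are linearly independent, so they define a norm on $\mathcal P|_{\mathcal V}$. Equivalence of norms, over finitely many $J$, gives (3). ∎

**Lemma 3.** *Suppose $G\not\equiv0$ and $W\equiv0$ on $\mathcal T$. Then $\mathbb S_Y\setminus\{G=0\}$ has at most two components, and each function $f(x)\cdot g(\cdot)$ is constant on each of them. In particular, at most two repaired pairs are perfectly aligned.*

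*Proof.* The set $\{G=0\}$ lies in an affine hyperplane of $\mathbb B$. The complement of that hyperplane in $\mathbb S_Y$ is dense and has at most two components, which gives the first claim. Constancy follows from (1). The text of a perfectly aligned pair must then be the only text in its component. ∎

**Lemma 4.** *Let $\mathbb B'\subseteq\mathbb B$ be a subspace. A bilinear form on $\mathbb A\times\mathbb B'$ that vanishes whenever $x\cdot\xi=0$ is a constant multiple of $x\cdot\xi$.*

*Proof.* The map $P_A:\mathbb B\to\mathbb A$ is bijective, so the form can be written as $x\cdot T\xi$ with $T:\mathbb B'\to\mathbb B$ linear. The hypothesis makes $P_AT\xi$ a multiple of $P_A\xi$. So every $\xi$ is an eigenvector of $T$, and $T$ is scalar. ∎

**Lemma 5.** *If the defect of $(F_k,G_k)$ tends to zero, then $Q_k/\max_{\mathbb S_Y}Q_k\to1$ on $\mathbb S_Y$, with all derivatives.*

*Proof.* Scale $G_k$ and then $F_k$ so that $\max Q_k=\max|W_k|=1$. Pass to any subsequence along which $Q_k\to Q$ and $W_k\to W$. We must show that $Q$ is constant on $\mathbb S_Y$.

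**Step 1: The form of $W$.** The limit $W$ is nonzero and vanishes on $\mathcal V$. Comparing $x$ with $-x$ shows that its constant term in $x$ vanishes. Lemma 4, with $\mathbb B'=\mathbb B\cap y^\perp$, then gives

$$W(x,y,\xi)=\lambda(y)\,x\cdot\xi$$

for a smooth function $\lambda\not\equiv0$. Fixing $\xi$ and an $x$ with $x\cdot\xi\ne0$ shows that $\lambda$ is a polynomial of degree at most two on $\mathbb S_Y\cap\xi^\perp$. Every great circle lies in such a set.

**Step 2: A closed form.** The set $\{Q>0\}$ is dense, so we can choose $y_0$ with $Q(y_0)>0$ and $\lambda(y_0)\ne0$. Fix $x$. Near $y_0$, the one-form $Q_k^{-3/2}W_k$ is the differential of $L_k/\sqrt{Q_k}$, so it is closed. Its limit $\lambda Q^{-3/2}\,\mathrm d(x\cdot y)$ is closed too. Hence

$$\mathrm d\big(\lambda Q^{-3/2}\big)\wedge\mathrm d(x\cdot y)=0\qquad\text{for every }x\in\mathbb S_X.$$

The covectors $\mathrm d(x\cdot y)$ span the cotangent space, whose dimension is at least two. So $\lambda Q^{-3/2}$ is constant near $y_0$. Thus $\lambda^2=CQ^3$ there, with $C>0$.

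**Step 3: Degrees.** On any great circle through $y_0$, the functions $\lambda$ and $Q$ are nonzero trigonometric polynomials of degrees $n_\lambda,n_Q\le2$. The identity $\lambda^2=CQ^3$ extends from an arc to the whole circle, so $2n_\lambda=3n_Q$. This forces $n_Q=0$. These circles cover $\mathbb S_Y$, so $Q$ is constant. ∎

### C.2 Details of Theorem 2

Suppose a sequence of affine repairs lowers the relative gap by at least $\varepsilon$ while the failure probability tends to zero. If $W_k\equiv0$, Lemma 3 shows that $y$ and $\bar y$ receive equal scores with probability at least $1/2$. So $W_k\not\equiv0$ for large $k$. Normalize $\max_{\mathcal T}|W_k|=1$ and pass to a subsequence with $W_k\to W$.

Suppose $W$ is nonzero somewhere on $\mathcal V$. By changing the sign of $\xi$ if needed and moving $x$ slightly, we find $(x_0,y_0,\xi_0)\in\mathcal T$ with $W<0<x_0\cdot\xi_0$. Then $W_k<0<x\cdot\xi$ on a fixed neighborhood of this point for all large $k$.

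Fix a small $\rho>0$. Let $(x,y,\bar y)$ be close to $(x_0,\ y_0,\ y_0\cos\rho+\xi_0\sin\rho)$. Along the geodesic from $y$ to $\bar y$, the original score increases, while by (1) the repaired score decreases. These triples form a fixed open set, which has positive probability. This is a contradiction.

So the defect tends to zero. Along a further subsequence, so does the second defect. The two vMF means have equal length less than one and a nonnegative inner product, so $\Gamma_*=\Gamma$. Theorem S1 now contradicts the assumed reduction. ∎

### C.3 Details of Theorem 3

#### C.3.1 Proof of Theorem 3

Let $t$ attain the minimum in Definition 5. Put $t_0=1+\sqrt2$, so that $t_0^2=K$ and $\frac{t_0-1}{t_0+1}=\frac1{t_0}$. Let $b=t_0\max(\Phi(t),0)$, and write $\hat z=(z,\sqrt b)\in\mathbb R^{h+1}$.

**Step 1: A matrix that matches the means.** Define

$$E=\operatorname{diag}\Big(\tfrac{t-1}{t+1}I_h,\ \tfrac{t_0-1}{t_0+1}\Big),\qquad u=\tfrac12E^{1/2}(\hat\mu_x+\hat\mu_y),\qquad v=\tfrac12E^{-1/2}(\hat\mu_x-\hat\mu_y).$$

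Then $v\ne0$ and $\|u\|^2-\|v\|^2=b/t_0-\Phi(t)\ge0$. So there is a symmetric $J$ with $\|J\|\le1$ and $Ju=v$, namely $\|v\|/\|u\|$ times a reflection or the identity.

Put $H=E^{1/2}JE^{1/2}$. Then $-E\preceq H\preceq E\prec I$ and $(I-H)\hat\mu_x=(I+H)\hat\mu_y$. The matrix $S=(I+H)^{-1}(I-H)$ is therefore positive definite, and $S\hat\mu_x=\hat\mu_y$. Also,

$$S^{\pm1}=2(I\pm H)^{-1}-I\ \preceq\ 2(I-E)^{-1}-I=\operatorname{diag}(tI_h,\ t_0).$$

**Step 2: The repair.** Put $\tilde x_i=S^{1/2}\hat x_i$ and $\tilde y_j=S^{-1/2}\hat y_j$. Their inner products are $x_i\cdot y_j+b$, and their squared lengths are at most $t+bt_0=\Pi(m,d)$. Their means are equal. This mean is nonzero, since $S\hat\mu_x=\hat\mu_y\ne\hat\mu_x$. Apply Lemma 6 to these vectors divided by $\sqrt{\Pi(m,d)}$ to get (R3) and (R4).

The length bound holds for every unit vector. So an unseen point can be mapped in the same way, with any padding direction in its modality's plane.

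**Step 3: The universal bound.** We have $\Pi(m,d)\le\Pi(0,d)$. For $m=0$, the objective is $t+Kd^2+2Kd^2/(t-1)$, which is minimized at $t=1+\sqrt{2K}\,d$. Since $2\sqrt{2K}=K+1$, its minimum is $(1+d)(1+Kd)$. Finally, $d\le1$. ∎

#### C.3.2 Proof of Proposition 1

For part 1, let $\rho=\|\mu_y\|/\|\mu_x\|$ and put

$$\tilde x_i=\big(\sqrt{\rho\cos\phi}\ x_i\cdot c_x,\ P_Cx_i\big),\qquad \tilde y_j=\big(\sqrt{\rho^{-1}\cos\phi}\ y_j\cdot c_y,\ P_Cy_j\big).$$

These vectors have length at most one and reproduce all scores. By (A6), both means equal $\big(\sqrt{\|\mu_x\|\|\mu_y\|\cos\phi},\ 0\big)$. Apply Lemma 6.

For part 2, let $n_A$ be a unit normal of $\mathbb A$. Reflecting $y_j$ changes only the sign of $n_A\cdot y_j$, so it changes no score. Choose the signs in order, each opposite to the current partial sum. All partial sums then lie in $[-1,1]$. The new text mean has normal component at most $1/N$ in absolute value, and its component in $\mathbb A$ is $P_A\mu_y=\|\mu_y\|\cos\phi\ c_x$. ∎

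#### C.3.3 Technical Lemma

**Lemma 6.** *Let $N\ge3$, and let $\tilde x_1,\dots,\tilde x_N$ and $\tilde y_1,\dots,\tilde y_N$ lie in the unit ball and have the same nonzero mean. With four more coordinates, there are unit vectors with equal nonzero means and $x_i'\cdot y_j'=\big(1-(N-1)^{-2}\big)\,\tilde x_i\cdot\tilde y_j$.*

*Proof.* Put $c=1-(N-1)^{-2}$. The numbers $\sqrt{1-c\|\tilde x_i\|^2}$ lie in $[1/(N-1),\,1]$, so none exceeds the sum of the others. They are therefore the side lengths of a closed planar polygon, possibly degenerate. Let $u_i\in\mathbb R^2$ be its edge vectors, so that $\sum_iu_i=0$. Choose $v_j$ for the texts in the same way. Set $x_i'=(\sqrt c\,\tilde x_i,\ u_i,\ 0)$ and $y_j'=(\sqrt c\,\tilde y_j,\ 0,\ v_j)$. ∎

### C.4 Details of Theorem 4

Put $\gamma=2+\sqrt2$, so that $\gamma^2=2K$ and $2\gamma=K+1$.

#### C.4.1 Proof of Theorem 4

**Step 1: The configuration.** Since $\theta\ge\pi/3$, we have $m-d\le(\sqrt3-1)/2<\sqrt2-1$. Take $\psi,a,w,z$ from Lemma 7. With orthonormal $e_1,\dots,e_{N-1}$, define for $i<N$

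$$x_i=\big(m,\ d,\ \sqrt{1-r^2}\,e_i\big),\qquad y_i=\big(m,\ -d,\ \sqrt{1-r^2}\,e_i\big).$$

Add one more pair,

$$x_N=(\cos\psi,\ -\sin\psi,\ 0),\qquad y_N=(\cos\psi,\ \sin\psi,\ 0).$$

A single reflection maps each $x_i$ to $y_i$, so (IMS) holds. The means are within $O(N^{-1/2})$ of $(m,\pm d,0)$, as required. For distinct $i,j<N$,

$$x_i\cdot y_j=w,\qquad x_N\cdot y_j=x_i\cdot y_N=a,\qquad x_N\cdot y_N=z.$$

**Step 2: Averaging the margins.** For a repair with margin factor $s$, put

$$T_{ij}=K\,(x_N'-x_i')\cdot y_j'+x_N'\cdot(y_j'-y_N').$$

For distinct $i,j<N$, Lemma 7 and Definition 4 give $T_{ij}\ge s\big(K(a-w)+a-z\big)\ge s\Pi$. Always $|T_{ij}|\le2(K+1)$, so $s\Pi\le2(K+1)$. The other index pairs, fewer than $3N$ in number, therefore satisfy $T_{ij}\ge s\Pi-4(K+1)$.

Average over all $(i,j)$, and note that $12(K+1)<82$. Then average with the same inequality for the exchanged modalities. This gives

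$$s\Pi-\frac{82}N\ \le\ \gamma\,(x_N'\cdot\mu_y'+y_N'\cdot\mu_x')-K\,\mu_x'\cdot\mu_y'-x_N'\cdot y_N'.\tag{4}$$

**Step 3: Completing the square.** Write $\mu_x'=\bar\mu+e$ and $\mu_y'=\bar\mu-e$, so that $\|e\|=d'$. Because $\gamma^2=2K$, the right side of (4) equals

$$1-\tfrac12\|x_N'+y_N'-\gamma\bar\mu\|^2+\gamma\,(y_N'-x_N')\cdot e+K\|e\|^2.$$

This is at most $1+2\gamma d'+Kd'^2=(1+d')(1+Kd')$. ∎

#### C.4.2 Technical Lemma

**Lemma 7.** *Let $m\ge0$, $d>0$ and $m-d\le\sqrt2-1$. There is an angle $\psi$ such that*

$$a=m\cos\psi+d\sin\psi,\qquad w=m^2-d^2,\qquad z=\cos2\psi$$

*satisfy $a>w$, $a>z$ and $K(a-w)+(a-z)\ge\Pi(m,d)$.*

*Proof.* The function $m^2/(t+1)^2+d^2/(t-1)^2$ decreases from $\infty$ to $0$ on $t>1$. Choose $t$ where it equals $\gamma^{-2}$, and define $\psi\in(0,\pi/2]$ by

$$\gamma m=(t+1)\cos\psi,\qquad \gamma d=(t-1)\sin\psi.$$

Substituting, and using $\Phi(t)=-w+\frac{2d^2}{t-1}+\frac{2m^2}{t+1}$, gives

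$$\gamma a=t+z,\qquad K\Phi(t)=\gamma a-Kw,\qquad \gamma^2\Phi(t)=-(t^2-1)\,z.$$

If $z>0$, then $\cos\psi>1/\sqrt2>\sin\psi$. This gives $\gamma(m-d)>\sqrt2$, that is, $m-d>\sqrt2-1$, which is excluded. Hence $z\le0<a$ and $\Phi(t)\ge0$.

The second identity now gives $w\le(\gamma/K)\,a<a$. Finally,

$$\Pi(m,d)\le t+K\Phi(t)=2\gamma a-z-Kw=K(a-w)+(a-z).\qquad∎$$
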